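# How much structure is compatible with itinerant molecules? Sharp memory laws for receptor–scaffold lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A postsynaptic assembly outlives the receptors and scaffold proteins that compose it. We determine how much information such an assembly can keep in quasi-equilibrium. The model is a two-dimensional patch of $N$ sites with finitely many species, bounded finite-range interactions and detailed balance. Scaffolds are exchanged and receptors move at rates bounded below, and the receptor number may be conserved. For large times $t\le e^{c\sqrt N}$, the greatest possible retained information is of order $N/\ln t$. If all interactions are attractive, as in reciprocal receptor–scaffold stabilization, it is of order $N/(\ln t\,\ln\ln t)$. The upper bounds hold for every assembly in the respective class. They are attained by two-layer assemblies with strong but bounded couplings, patterned in space for the prescribed time. Pure attraction is therefore far better than a mosaic of independent switches, but falls short of the optimum by an unbounded factor.

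## I. Introduction – Biological background and question

Receptors enter and leave a synapse within minutes, and the scaffold proteins beneath them are also replaced continually. The assembly itself lasts much longer. This is an instance of the problem of memory and molecular turnover raised by Crick [2].

Sekimoto and Triller [1] proposed that no sustained flux of energy is needed to resolve it. In their mean-field model, receptors in the membrane and scaffolds in a sub-membrane layer stabilize each other. The result is a discontinuous change between a nonlocalized and a localized phase, although every molecule stays mobile. Other collective mechanisms were studied in [3,4].

A choice between two phases is one bit. If the assembly is to be a substrate of memory, one needs to know how many arrangements can survive the turnover, and for how long. One also needs to know whether mutual attraction is the best way to protect them.

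We answer both questions, up to constant factors, for two-dimensional lattice assemblies with bounded finite-range interactions and reversible kinetics. The interactions may depend on position and may be designed for the storage time $t$. For sufficiently strong binding and large $t\le e^{c\sqrt N}$, the optimal information on $N$ sites is of order

$$
\frac{N}{\ln t}\quad\text{(arbitrary interactions)},\qquad
\frac{N}{\ln t\,\ln\ln t}\quad\text{(attractive interactions)}.
$$

The second law is the main result. For the first, the upper bound follows established lines, and constructions with logarithmic losses are known (Sec. V A). We extend that bound to conserved receptors and remove the losses. The proofs are in Appendices A and B. Appendix C gives a non-technical account.

## II. Physical interpretation

This section is heuristic and is not used in the proofs.

### A. Only the walls remember

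A square of side $\ell$ can be rewritten by sweeping a line across it, at a free-energy cost of order $\ell$. After time $t$, squares of side $\ell\sim\ln t$ have therefore equilibrated with their surroundings. What remains of the past is stored on the walls between them, which contain about $N/\ln t$ sites.

### B. Reciprocal stabilization copies but does not check

Information on a wall survives only if it is supported from a distance of order $\ell$. Suppose that two arrangements both have nearly minimal free energy. Under attraction, their union and their intersection do too. This forces the interior to respond to its boundary through separate clusters, each copying one boundary value.

An unchecked copy needs a thickness of order $\ln\ell$ to travel a distance $\ell$ through thermal noise. This is the origin of the factor $\ln\ln t$. Competing interactions allow thin lines to check one another, and the factor disappears.

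### C. Time scales

The unit of time is the longest mean waiting time for an elementary departure or hop. A freely diffusing receptor crosses the patch in a time of order $N$. The range $N\le t\le e^{c\sqrt N}$ thus plays the role of the quasi-equilibrium window of [1].

## III. Lattice model and capacity

### A. Layers and occupation variables

The patch is $\{1,\dots,L\}^2$, with $N=L^2$ sites. Above each site are $q\ge2$ *slots*, one for a receptor and one for each of $q-1$ scaffold species. A slot is empty or occupied. We identify a configuration $x$ with its set of occupied slots.

### B. Construction of the energy

In units of $k_BT$,

$$
H(x)=\sum_{z\in\mathbb Z^2}H_z(x),\qquad |H_z|\le J,\qquad \pi(x)=e^{-H(x)}/Z .
$$

The term $H_z$ depends only on the slots above $z+\{0,\dots,R\}^2$, where $R\ge1$. The terms may vary with $z$. They include the chemical potentials and any trans-synaptic localization field.

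The assembly is **attractive** if every term is submodular:

$$
H_z(x\cup y)+H_z(x\cap y)\le H_z(x)+H_z(y).\tag{1}
$$

This allows fields of either sign, pair attraction, and energy gained when a multi-molecular complex is complete. It covers the lattice versions of the attraction, steric exclusion and localization signal of [1]. Additional saturation terms, also present in [1], may violate (1).

### C. Kinetics and capacity

The configuration $X_t$ is a continuous-time Markov chain in detailed balance with $\pi$. We call the kinetics **itinerant** if, in every configuration, each scaffold molecule leaves at rate at least $1$, and one of the following holds throughout:

- each receptor hops to each vacant nearest-neighbour receptor slot at rate at least $1$;
- each receptor leaves at rate at least $1$.

Any further reversible moves are allowed. The first alternative includes conserved receptors, as in [1]. By **exchange kinetics** we mean that every molecule leaves at rate exactly $1$, arrives at the rate fixed by detailed balance, and makes no other move.

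Following [5], the capacity is the largest mutual information over all initial laws,

$$
\mathcal C(t)=\max I(X_0;X_t).
$$

By Fano's inequality, it limits every method of writing and reading.

## IV. Results: Two laws of forgetting

### A. Limits imposed by itinerancy

**Theorem 1.** *There is a constant $C=C(q,R,J)$ such that, for every assembly with itinerant kinetics and $16\le t\le e^{L}$,*

$$
\mathcal C(t)\le \frac{CN}{\ln t}.\tag{2}
$$

*If the assembly is attractive, then*

$$
\mathcal C(t)\le \frac{CN}{\ln t\,\ln\ln t}.\tag{3}
$$

No assumption is made about phase transitions, symmetry or decay of correlations.

### B. Assemblies that reach the limits

**Theorem 2.** *There are absolute constants $J,c,t_0>0$ with the following property. For $t_0\le t\le e^{cL}$ there are two assemblies with $q=2$, $R=1$ and interaction bound $J$ which, under exchange kinetics, satisfy respectively*

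$$
\mathcal C(t)\ge\frac{cN}{\ln t},\qquad\qquad \mathcal C(t)\ge\frac{cN}{\ln t\,\ln\ln t}.
$$

*The second is attractive. It has only fields, nearest-neighbour attraction within each layer, and on-site receptor–scaffold attraction.*

*If also $t\ge\max\{N,t_0(\kappa)\}$, both bounds hold for every reversible kinetics made of single arrivals, departures and nearest-neighbour hops with rates at most $\kappa$. This includes kinetics with conserved receptors.*

Together the theorems give the two laws stated in the Introduction.

## V. Discussion

### A. Summary of the results and comparison with other theories

Goldfeld, Bresler and Polyanskiy [5] studied $\mathcal C(t)$ for the uniform Ising model, mainly at zero temperature. Bound (3) applies to that model at every positive temperature.

The method behind (2) combines free-energy dissipation [8] with canonical paths [9]. Related area laws for metastable states appear in [10], and surface-order relaxation with a conserved density was studied in [11]. Douglas and Mghirbi [6] report two closely related results from earlier work, which we know only through their account. Under single-site dissipation, storage at positive rate has bounded lifetime. Engineered classical Hamiltonians in $d$ dimensions reach $\ln t\sim L^{d-1}$ up to logarithms. We therefore claim no priority for (2) when all species are exchanged.

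Zero-temperature trade-offs for local codes, and codes approaching them, are given in [12,13]. Thermally stable quantum constructions with polylogarithmic losses are given in [14]. To our knowledge, the lossless construction in Theorem 2, the attractive law and the separation between the two are new.

The proof of (3) rests on an approximate analogue of the Fortuin–Kasteleyn representation [15], valid with arbitrary fields and many-body attraction. It uses the sequential-coupling proof of the four functions theorem [16] and the greedy linearization of submodular functions [17].

The constructions borrow several ideas: counting metastable states of ferromagnets on random graphs [18], codes with growing blocks [19,21], error detection with postselection [20], and bottleneck estimates for expander memories [22].

### B. Implications of the results

*a. Longevity must be paid for in area.* In the range of Theorem 1, keeping $k$ bits for time $t$ requires at least a constant times $k\ln t$ sites.

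*b. Reciprocal stabilization can do much more than maintain switches.* A low-temperature Ising domain of side proportional to $\ln t$ keeps one bit for time $t$ [7]. A mosaic of such domains keeps of order $N/\ln^2t$ bits. Two mutually attracting layers gain a factor $\ln t/\ln\ln t$ over this.

*c. No arrangement of attractive bonds is optimal.* Reaching $N/\ln t$ requires interactions that violate (1). The gap grows very slowly and our constants are large, so we make no numerical prediction for a synapse of a few hundred molecules.

### C. Future problems

Our optimal assemblies have designed couplings and balanced chemical potentials. We do not know whether comparable ones can form spontaneously, or tolerate a drifting scaffold concentration. Several conserved species are not covered by our proof. Without detailed balance, noisy automata can keep a positive density of information indefinitely on an infinite lattice [23]. It remains open whether receptor recycling provides any of this advantage.

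## Appendix A. Proof of Theorem 1

Constants $C,c>0$ depend only on $q,R,J$ and may change from line to line. We write $S$ for entropy, $h$ for binary entropy and $D$ for relative entropy. Distances are in the maximum norm. We may assume that $t$ is large, since $\mathcal C(t)\le qN\ln2$.

A *grid of period* $\ell$ consists of the slots above $R$ consecutive rows and $R$ consecutive columns out of every $\ell$. It has $\ell^2$ translates. Its *cells* are the remaining squares, clipped by the edge of the patch. No term of $H$ meets two cells. For $\ell\le L$, a grid has at most $CN/\ell$ slots and at most $CN/\ell^2$ cells.

### A.1 Relaxation within a cell

For a law $\rho$, put

$$
\mathcal E_\rho(g)=\sum_{\{x,x'\}}\min\{\rho(x),\rho(x')\}\,(g(x)-g(x'))^2,
$$

where $x,x'$ differ by one scaffold molecule or one receptor hop.

**Lemma 1.** *Fix a cell $B$, a configuration outside it, and a possible receptor number $n$ in $B$.*

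*(a) The Gibbs law $\rho$ in $B$ conditioned on $n$ receptors satisfies $\operatorname{Ent}_\rho(g^2)\le e^{C\ell}\mathcal E_\rho(g)$.*

*(b) There is a real $\nu$, depending only on $B$ and $n$, such that adding the receptor chemical potential $\nu$ in $B$ gives the number $n$ Gibbs probability at least $e^{-C\ell}$.*

*Proof.* List the slots of $B$ row by row and close the list into a circle. For configurations $x,y$ and an arc $A$, let $z$ equal $y$ on $A$ and $x$ elsewhere. Let $z^*$ be the opposite hybrid. At most $C\ell$ terms meet both $A$ and $B\setminus A$, so

$$
e^{-H(x)-H(y)}\le e^{C\ell}e^{-H(z)-H(z^*)}.\tag{4}
$$

Single-slot fields cancel in (4). The triple $(z,z^*,A)$ determines $(x,y)$.

(a) Let $x,y$ both have $n$ receptors. The partial sums of $y-x$ over receptor slots define a height function on the circle. The mountain-climbing theorem [24] says that two walks with steps $\pm1$, both running from a common minimum to a common maximum, can be traversed at equal heights if backtracking is allowed.

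Apply it to the two ways around the circle from a lowest to a highest point, crossing flat stretches one slot at a time. This gives a sequence of arcs, from empty to full, whose hybrids all have $n$ receptors. Successive distinct hybrids differ by one scaffold molecule or one displaced receptor. After loops are removed, the sequence has length polynomial in $\ell$.

Realize each displacement by at most $4\ell$ nearest-neighbour exchanges along a lattice path in $B$. The intermediate configurations differ from the hybrid $z$ in at most $2\ell$ slots, so their weights are within a factor $e^{C\ell}$ of that of $z$.

A move on the resulting path determines $(x,y)$ once we specify $z^*$ and one of polynomially many labels: the arc, the displacement and the position within it. Apply Cauchy–Schwarz along each path, use (4), and sum over $z^*$. This gives $\operatorname{Var}_\rho(g)\le e^{C\ell}\mathcal E_\rho(g)$.

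Finally, $\operatorname{Ent}_\rho(g^2)\le C(1+\ln(1/\min\rho))\operatorname{Var}_\rho(g)$ on any finite space [25], and $\min\rho\ge e^{-C\ell^2}$.

(b) First take the outside empty, and let $Z_k$ be the partition function with $k$ receptors. Choose $-\nu$ to be a supporting slope at $n$ of the concave envelope of $\ln Z_k$. The tilted law $P$ of the number then has modes $n_-\le n\le n_+$, each of probability at least $1/(|B|+1)$.

If $x$ and $y$ have $n_-$ and $n_+$ receptors, some hybrid along a growing arc has exactly $n$. Hence (4) gives $P(n_-)P(n_+)\le e^{C\ell}P(n)$. Changing the outside costs another factor $e^{C\ell}$. ∎

### A.2 Reduction to the walls

Write $m=X_0$, and let $\mu_m$ be the law of $X_\theta$ given $m$. Detailed balance, itinerancy and the inequality $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$ give

$$
-\frac{d}{d\theta}D(\mu_m\|\pi)\ge c\,\mathcal E_\pi\big(\sqrt{\mu_m/\pi}\big).
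$$

If receptors leave instead of hopping, we compare a hop with a departure followed by an arrival.

Initially $D(\mu_m\|\pi)\le CN$. So there is $\theta\le t$ with $\mathbb E\,\mathcal E_\pi(\sqrt{\mu_m/\pi})\le CN/t$. Put $X=X_\theta$. By data processing, $I(X_0;X_t)\le I(m;X)$.

For a grid $\Gamma$ of period $\ell$, let $\Xi$ consist of $X_\Gamma$ and the receptor numbers of all cells. The law $\pi(\cdot\mid\Xi)$ is a product over cells. Tensorization of entropy and Lemma 1(a) give

$$
\mathbb E\,D\big(\mu_m(\cdot\mid\Xi)\,\|\,\pi(\cdot\mid\Xi)\big)\le e^{C\ell}N/t\le N/\sqrt t,\tag{5}
$$

where from now on $\ell=\lfloor c\ln t\rfloor\le L$. The left side bounds $I(m;X\mid\Xi)$. Thus, for every translate $\Gamma$,

$$
I(m;X)\le I(m;X_\Gamma)+CN\ell^{-2}\ln\ell+N/\sqrt t.\tag{6}
$$

Since $|\Gamma|\le CN/\ell$, this proves (2).

### A.3 A cluster representation for attractive assemblies

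In A.3 and A.4, $H$ is attractive and may contain additional single-slot fields of arbitrary size.

Let $B$ be a cell of a grid of large period $u$. Its *boundary* consists of the $b\le Cu$ grid slots that share a term with it. For a boundary configuration $\tau$, let $H_B(\cdot,\tau)$ be the sum of the terms meeting $B$. Let $\pi^\tau$ be its Gibbs law, and put

$$
f(\tau)=-\ln\sum_y e^{-H_B(y,\tau)}.
$$

The *shell* $\Sigma_j$ consists of the slots of $B$ whose distance from the complement of the unclipped square lies in $((j-1)R,jR]$. The *core* $B^\circ$ is $B$ without its first $\lceil\sqrt u\rceil$ shells.

**Lemma 2.** *Number the boundary slots $1,\dots,b$ in any way, and put $\tau_i=\{1,\dots,i\}$. Let $g$ be the affine function that agrees with $f$ at $\tau_0,\dots,\tau_b$. Then $f\ge g$. Moreover, there are coupled samples $\Phi(\tau)\sim\pi^\tau$ and disjoint random sets $K_0,\dots,K_b\subset B$ such that:*

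*(i) for every $\tau$,*

$$
\mathbb P\Big(\Phi(\tau)\ne K_0\cup\bigcup_{i\in\tau}K_i\Big)\le\sqrt{b\,|B|\,(f-g)(\tau)};
$$

*(ii) the expected number of sets $K_i$ meeting $B^\circ$ is at most $Cu/\ln u$.*

*Proof.* Take independent uniform variables $V_1,V_2,\dots$ on $[0,1]$. Visit the slots in an order $v_1,v_2,\dots$ common to all $\tau$, where $v_k$ may depend on $V_{<k}$. The order is chosen in the proof of (ii).

Put $v_k\in\Phi(\tau)$ when $V_k$ is at most its conditional occupation probability under $\pi^\tau$, given the values of $\Phi(\tau)$ already assigned. Then $\Phi(\tau)\sim\pi^\tau$.

Marginals of log-supermodular weights are log-supermodular, by the four functions theorem [26]. So these conditional probabilities increase with $\tau$ and with the assigned values, and $\Phi$ is increasing. Set $K_0=\Phi(\emptyset)$ and $K_i=\Phi(\tau_i)\setminus\Phi(\tau_{i-1})$.

(i) Consider any random set $y$ built by the rule "$v_k\in y$ when $V_k\le p_k$", with $p_k$ determined by $V_{<k}$. Let $r_k$ be the conditional occupation probability of $v_k$ under $\pi^\tau$, given the earlier values of $y$. With $d$ the binary relative entropy, the chain rule gives

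$$
\chi(y,\tau):=\mathbb E\sum_kd(p_k\|r_k)=\mathbb E H_B(y,\tau)-f(\tau)-\mathbb E\sum_kh(p_k).\tag{7}
$$

In particular $\chi(\Phi(\tau),\tau)=0$. Considering the first disagreement and using Pinsker's inequality, we also get

$$
\mathbb P(y\ne\Phi(\tau))\le\sum_k\mathbb E|p_k-r_k|\le\sqrt{|B|\,\chi(y,\tau)/2}.\tag{8}
$$

For boundary configurations $\alpha,\beta$, the sets $\Phi(\alpha)\cup\Phi(\beta)$ and $\Phi(\alpha)\cap\Phi(\beta)$ are of this form. Their thresholds are the maximum and minimum of the two original thresholds, so the sum of the $h$ terms is unchanged. By (1) and (7),

$$
\chi\big(\Phi(\alpha)\cup\Phi(\beta),\alpha\cup\beta\big)+\chi\big(\Phi(\alpha)\cap\Phi(\beta),\alpha\cap\beta\big)\le\delta(\alpha,\beta),
$$

where $\delta(\alpha,\beta)=f(\alpha)+f(\beta)-f(\alpha\cup\beta)-f(\alpha\cap\beta)$. Thus $\delta\ge0$. By (8), the identity of indicator vectors

$$
\Phi(\alpha)+\Phi(\beta)=\Phi(\alpha\cup\beta)+\Phi(\alpha\cap\beta)
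$$

fails with probability at most $\sqrt{|B|\delta(\alpha,\beta)}$.

For $i\in\tau$, take $\alpha=\tau\cap\tau_i$ and $\beta=\tau_{i-1}$. The identity then reads $\Phi(\tau\cap\tau_i)-\Phi(\tau\cap\tau_{i-1})=K_i$. The corresponding values of $\delta$ telescope:

$$
\sum_{i\in\tau}\delta(\tau\cap\tau_i,\tau_{i-1})=(f-g)(\tau).\tag{9}
$$

This proves $f\ge g$. A union bound and Cauchy–Schwarz prove (i).

(ii) Visit the shells from the outside inwards. Suppose that the configurations for $\tau_i$ and $\tau_{i-1}$ agree on every boundary or visited slot that shares a term with an unvisited slot. Then their conditional laws coincide, and $K_i$ gains no further element. In particular, if $K_i$ misses one shell, it misses all later ones.

Let $n_j$ count the indices $i\ge1$ for which $K_i$ meets $\Sigma_j$. Fix an integer $w\ge1$, and call $i$ *thin* if $1\le|K_i\cap\Sigma_j|\le w$. The sets are disjoint and $|\Sigma_j|\le Cu$, so at least $n_j-Cu/w$ indices are thin.

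Begin the shell $\Sigma_{j+1}$ with a series of trials. In each trial, pick an untried thin $i$ such that $K_i$ has no slot yet in $\Sigma_{j+1}$. Visit all unvisited slots of $\Sigma_{j+1}$ within distance $R$ of $K_i\cap\Sigma_j$. There are at most $Cw$ of them. When no further trial is possible, finish the shell in any order.

All conditional occupation odds of a given slot lie within a factor $C$ of one another, whatever its field. So the probabilities are either all at least $c$ or all at most $1-c$. Hence, with conditional probability at least $e^{-Cw}$, every slot of a trial receives a value independent of $\tau$. In that case $K_i$ gains no further element.

By disjointness, a trial makes at most $Cw+1$ indices ineligible. So at least $(n_j-Cu/w)/(Cw+1)$ trials take place, and

$$
\mathbb E n_{j+1}-Cu/w\le(1-e^{-C'w})\,(\mathbb E n_j-Cu/w).
$$

Choose $w=\lfloor c\ln u\rfloor$ with $e^{-C'w}\ge u^{-1/4}$. Since $n_1\le Cu$, iterating over $\lceil\sqrt u\rceil$ shells proves (ii). ∎

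### A.4 Information on a grid

**Lemma 3.** *Let $m$ take finitely many values, let $X$ have conditional laws $\mu_m$, and put $\varepsilon=\mathbb E D(\mu_m\|\pi)/N$. For large $u\le\ell\le L$, the average of $I(m;X_\Gamma)$ over the translates of the grid of period $\ell$ is at most*

$$
\frac{CN}{\ell}\Big(\frac1{\ln u}+u^{7/2}\sqrt\varepsilon\Big).
$$

*Proof.* Fix a grid $W$ of period $u$. The effective energy on $W$ is $F=H_W+\sum_Bf_B$, where $H_W$ collects the terms meeting no cell. Every random configuration $\sigma$ on $W$ satisfies

$$
\mathbb EF(\sigma)-S(\sigma)+\ln Z=D(\operatorname{law}\sigma\,\|\,\pi_W)\ge0.\tag{10}
$$

*Step 1: one numbering serves all messages.* Order $W$, and take independent uniforms $U=(U_i)_{i\in W}$, independent of $m$. Sample $\tau^m$ from the $W$-marginal of $\mu_m$ by $\tau_i^m=\mathbf 1[U_i\le p_i^m]$. Here $p_i^m$ is the conditional probability given the earlier values. Then $S(\tau^m)=\sum_i\mathbb E_U h(p_i^m)$ for each $m$.

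Put $\bar\tau=\mathbb E_m\tau^m$, a function of $U$. For $0<s<1$, put $\sigma^s=\{i:\bar\tau_i\ge s\}$. Given $U_{<i}$, we have $\sigma_i^s=\mathbf 1[U_i\le p_i^{(s)}]$, where

$$
p_i^{(s)}=\sup\{v:\mathbb P_m(p_i^m\ge v)\ge s\}.
$$

For uniform $s$, this quantile has the same law as $p_i^m$ has for random $m$. Conditioning reduces entropy, so

$$
\int_0^1S(\sigma^s)\,ds\ge\int_0^1\sum_i\mathbb E h(p_i^{(s)})\,ds=\mathbb E_mS(\tau^m).
$$

Applying (10) to $\tau^m$ and to $\sigma^s$ yields

$$
\mathbb E\Big[F(\tau^m)-\int_0^1F(\sigma^s)\,ds\Big]\le\varepsilon N.\tag{11}
$$

Given $U$, number the boundary of each cell by decreasing $\bar\tau$, and take $g_B$ from Lemma 2. Each $\sigma^s$ restricts to an initial segment. Therefore

$$
\int_0^1 f_B(\sigma^s)\,ds=g_B(\bar\tau)=\mathbb E_m\,g_B(\tau^m).
$$

The same reasoning applies to $H_W$. Its contribution to (11) is nonnegative, by the telescoping identity (9) for the submodular function $H_W$. Hence

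$$
\sum_B\mathbb E\,(f_B-g_B)(\tau^m)\le\varepsilon N.\tag{12}
$$

*Step 2: coupling.* Fill each cell with $\Phi_B(\tau^m)$, using these numberings and fresh uniforms for each cell. Call the result $\tilde X$. Given $m$ and $\tau^m$, its cells have the product law $\pi(\cdot\mid\tau^m)$.

Marton's inequality [27] couples any law to a product law on $k$ coordinates with at most $\sqrt{kD/2}$ expected disagreements, where $D$ is its relative entropy to the product. Here the coordinates are the cells, and the mean conditional relative entropy is at most $\varepsilon N$. So we can couple $X$ to $\tilde X$, given $m$, with $X_W=\tau^m$ and

$$
\sum_B\mathbb P(X_B\ne\tilde X_B)\le CN\sqrt\varepsilon/u.
$$

Let $\eta_B$ be the probability that $X_B\ne K_0\cup\bigcup_{i\in\tau^m}K_i$, with the clusters of the cell $B$. By Lemma 2(i), (12) and Cauchy–Schwarz,

$$
\sum_B\eta_B\le CN\sqrt{u\varepsilon}.
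$$

*Step 3: counting.* Let $\mathbf U$ denote all the uniforms. It is independent of $m$ and determines all the clusters. By Lemma 2(ii),

$$
S(X_{B^\circ}\mid\mathbf U)\le Cu/\ln u+\ln2+Cu^2\eta_B .
$$

By independence, $I(m;X_\Gamma)\le I(m;X_\Gamma\mid\mathbf U)\le S(X_\Gamma\mid\mathbf U)$.

At most $CN/\sqrt u$ slots lie outside the cores. Each belongs to a fraction at most $C/\ell$ of the translates $\Gamma$. Each core meets a fraction at most $Cu/\ell$ of them. By subadditivity, the average of $S(X_\Gamma\mid\mathbf U)$ is at most

$$
\frac{CN}{\ell\sqrt u}+\frac{Cu}{\ell}\Big(\frac{N}{u\ln u}+u^2N\sqrt{u\varepsilon}\Big).
$$

This gives the stated bound. ∎

### A.5 Proof of (3)

Fix one grid $\Gamma_0$ of period $\ell$, and let $\mathbf n$ list the receptor numbers of $X$ in its cells. Then $S(\mathbf n)\le CN\ell^{-2}\ln\ell$.

For each value of $\mathbf n$, add the chemical potentials of Lemma 1(b) in the cells. The resulting Gibbs law $\pi^{\mathbf n}$ is attractive, and has the same conditional laws given $\Xi$ as $\pi$. It gives probability at least $e^{-CN/\ell}$ to every value of $\Xi$ with numbers $\mathbf n$. Indeed, each grid slot costs at most a factor $e^{-C}$, and each cell at most $e^{-C\ell}$.

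Let $\mu_{m,\mathbf n}$ be the law of $X$ given $(m,\mathbf n)$. The chain rule and (5) give

$$
\mathbb E D(\mu_{m,\mathbf n}\|\pi^{\mathbf n})\le CN/\ell.
$$

Apply Lemma 3 conditionally on $\mathbf n$, with $u=\lfloor\ell^{1/8}\rfloor$, and use concavity of the square root. Since $u^{7/2}\ell^{-1/2}\le\ell^{-1/16}$, some translate $\Gamma$ satisfies

$$
I(m;X_\Gamma)\le S(\mathbf n)+I(m;X_\Gamma\mid\mathbf n)\le\frac{CN}{\ell\ln\ell}.
$$

Inserting this in (6) proves (3). ∎

## Appendix B. Proof of Theorem 2

All constants in this appendix are absolute.

### B.1 An attractive network with many deep minima

For a binary assignment $a$ on the vertices of a multigraph, let $\operatorname{cut}(a)$ count the edges whose ends disagree. We write $|a-a'|$ for Hamming distance.

**Lemma 4.** *There are $\Delta$ and $\delta>0$ such that, for all large even $n$, some $\Delta$-regular bipartite multigraph on $n+n$ vertices has a set $\mathcal A$ of at least $e^{n/10}$ assignments satisfying*

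$$
\operatorname{cut}(a')\ge\operatorname{cut}(a)+|a'-a|\qquad(a\in\mathcal A,\ |a'-a|\le\delta n).\tag{13}
$$

*In particular, distinct members of $\mathcal A$ are more than $\delta n$ apart.*

*Proof.* We count pairs consisting of an assignment balanced on each side and a matching of left to right half-edges. The assignment splits the vertices into four groups, each with $Q=\Delta n/2$ half-edges. Label a half-edge $+$ if its edge is to agree, and $-$ otherwise. Require the labels at every vertex to sum to at least $5$.

As $\Delta\to\infty$, the fraction $\alpha$ of labellings allowed at one vertex tends to $1/2$, and their mean sum is asymptotic to $\sqrt{2\Delta/\pi}$. Fix $\Delta$ large. By the law of large numbers and the pigeonhole principle, there is $P$ with

$$
n\sqrt\Delta/4\le2P-Q\le n\sqrt\Delta/2
$$

such that a group has $\Lambda\ge2^Q\alpha^{n/2}/(2Q+2)$ allowed labellings with exactly $P$ plus signs.

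Given the labels, there are $P!^2(Q-P)!^2$ compatible matchings. In total there are $(2Q)!\le4^QQ!^2$ matchings. Using $\binom QP\le2^Qe^{-(2P-Q)^2/2Q}$, the mean number of counted pairs per matching is at least

$$
\binom n{n/2}^2\frac{\Lambda^4}{4^Q\binom QP^2}\ge\frac{(2\alpha)^{2n}e^{n/8}}{\operatorname{poly}(n)}\ge2e^{n/10}.
$$

Call a matching *sparse* if every set of $s\le\delta n$ vertices spans at most $2s$ edges. Given the labels, a uniform compatible matching consists of four uniform bijections, each of size at least $\Delta n/8$. Expose in turn the partners of the left half-edges of a given set of $s\le n/16$ vertices. Each falls in the set with conditional probability at most $16s/n$. So sparsity fails with probability at most

$$
\sum_{1\le s\le\delta n}\binom{2n}s2^{\Delta s}(16s/n)^{2s}\le\sum_{s\ge1}(C\delta)^s\le\tfrac12
$$

for small $\delta$. Hence some sparse matching has at least $e^{n/10}$ counted assignments. Flipping $s\le\delta n$ vertices of one of them raises the cut by at least $5s-2\cdot2s=s$. ∎

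### B.2 Two crossing layers

We represent left vertices by horizontal lines of scaffolds, and right vertices by vertical lines of receptors. The lines are held together by *constraints*. Each constraint says that some sum of occupation numbers vanishes modulo $2$.

Each edge of the graph is represented by $w$ pairs of slots where its two lines cross, one slot of each pair on each line. We call these slots *taps* and count them with multiplicity, at most $\Delta$ per slot. There are $M=2n\Delta w$ taps.

Let $\xi$ be the vector of tap values, and let $\operatorname{cut}(\xi)$ count the pairs that disagree. A *module* has energy

$$
J_0\cdot\#\{\text{violated constraints}\}+J_1\operatorname{cut}(\xi),\qquad J_1=24\Delta/\delta.
$$

Let $\xi(a)$ give every tap the value that $a$ gives its vertex, and put $Y=\min_a|\xi-\xi(a)|$, the minimum over all assignments. Let $\pi_0$ be the Gibbs law without the $J_1$ term. In B.3 and B.4 we construct lines which, for a large fixed $J_0$, have two properties.

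**(P1)** Every $\xi(a)$ is realized by a configuration violating no constraint.

**(P2)** $\mathbb E_{\pi_0}e^{2J_1Y}\le e^M$.

We first record a standard fact (compare [14]). Put $\lambda=e^{-J_0}$. Any product of constraint weights has nonnegative Fourier coefficients on the binary cube. So for an $\mathbb F_2$-linear map $T$, the total weight of $\{Tx=s\}$ is largest at $s=0$.

Taking $T=\xi$ and translating by (P1) gives $\pi_0(\xi=\xi(a))\ge2^{-M}$. Removing the weights of a set $F$ of constraints, and letting $T$ list their parities, gives

$$
\pi_0(\text{all constraints in }F\text{ are violated})\le\lambda^{|F|}.\tag{14}
$$

For $a\in\mathcal A$, define the *well* $\mathcal W_a=\{|\xi-\xi(a)|<\delta M/4\}$. Its *rim* is the part where $|\xi-\xi(a)|\ge\delta M/8$. The wells are disjoint by Lemma 4.

**Lemma 5.** *Under (P1) and (P2), $\pi(\mathrm{rim}\mid\mathcal W_a)\le e^{-M}$.*

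*Proof.* For $\xi$ in the rim, choose $a'$ attaining $Y$. Then

$$
\delta M/8-Y\le\Delta w\,|a'-a|<\delta M/2.
$$

The upper bound says that $|a'-a|<\delta n$, so (13) applies and gives

$$
\operatorname{cut}(\xi)-\operatorname{cut}(\xi(a))\ge w|a'-a|-Y\ge\frac{\delta M}{8\Delta}-2Y.
$$

Therefore $\pi(\mathrm{rim})/\pi(\xi=\xi(a))\le2^Me^{-3M}\,\mathbb E_{\pi_0}e^{2J_1Y}\le e^{-M}$. ∎

### B.3 Attractive lines

Take $w=\lceil\ln n\rceil$. Each line is a strip of width $w$ and length $nw$, with an equality constraint on each nearest-neighbour bond inside it. The taps of an edge lie on the diagonal of the square where its two strips cross.

The module has side $nw$. It is attractive, because $\mathbf 1[x\ne y]=x+y-2xy$. Property (P1) is clear.

For (P2), consider one strip. It has $\Delta w$ taps, at most $\Delta$ in each cross-section. Call two violated bonds adjacent if they border a common unit square. Each connected component $\gamma$ meets every unit square evenly, so it is the edge boundary of a set of sites. Its bounding rectangle has at most $|\gamma|+1$ sites per side.

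Call $\gamma$ *long* if $|\gamma|+1\ge w$. If $\gamma$ is not long, the complement of its rectangle in the strip is connected. So $\gamma$ bounds a subset of that rectangle. Call $\gamma$ *relevant* if it is long or its rectangle contains a tap.

If no component is long, flipping all these subsets makes the strip constant. If some component is long, we use the trivial bound $\Delta w$. In either case the strip contributes to $Y$ at most

$$
2\Delta\sum_{\gamma\text{ relevant}}|\gamma|.
$$

There are at most $\Delta wC^k$ possible relevant components with $k$ bonds. For long ones this uses $n\le e^w\le e^{k+1}$. Summing (14) over disjoint families of components bounds the exponential moment for the strip by

$$
\exp\Big(\Delta w\sum_{k\ge1}(C\lambda e^{4J_1\Delta})^k\Big)\le e^{\Delta w},
$$

once $J_0$ is large. The $2n$ strips are independent under $\pi_0$, so (P2) follows.

### B.4 Lines that check one another

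We now achieve $w=1$ with a module of side at most $10n$. The lines are bundled into cables. Each cable is the diagram of an error-detecting circuit, and "time" in this subsection means position along it.

**Circuits.** Put $b_j=2^{j+1}$, $d_0=1$ and $d_j=(b_j-2)d_{j-1}$. A level-$j$ circuit acts on a row of registers with values in $\mathbb F_2^{d_j}$. At each step the row is partitioned into single registers and adjacent pairs, each carrying one of the gates

$$
\mathsf{Id}:x\to x,\qquad \mathsf{Test}:0\to0,\qquad \mathsf{Swap}:(a,x)\to(x,a),\qquad \mathsf{Add}:(a,x)\to(x,a+x).
$$

We follow registers as they change places. The register $a$ is the *target* of $\mathsf{Add}$. A *history* assigns arbitrary values to all registers at all times. A gate is *faulty* if its relation fails.

A level-$0$ history is a configuration of one layer. Each gate imposes at most two constraints within a unit square.

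**Expansion.** Write $b=b_j$. A level-$j$ register is represented by a block $(x_0,\dots,x_{b-1})$ of level-$(j-1)$ registers. Its value is $(x_1,\dots,x_{b-2})$. We call $x_0$ the *probe* and the others *members*. The block is *valid* if its members sum to zero.

A *sweep* tests the probe, moves it across the members by $\mathsf{Add}$ gates, tests it again, and swaps it back. This takes $2b$ steps. Idle registers always carry $\mathsf{Id}$. A fault-free sweep certifies that the block was valid at its start.

To expand a level-$j$ circuit, replace each register at each time by four sweeps. Replace each gate by $2b$ steps, as follows.

- $\mathsf{Id}$ idles the block, and $\mathsf{Test}$ tests every member.
- $\mathsf{Swap}$ passes two blocks through each other by $b^2$ swaps, which fit in $2b-1$ steps.
- $\mathsf{Add}$ does the same, but uses $\mathsf{Add}$ where members of equal index meet.

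A fault-free history lifts to a fault-free history with valid blocks and zero probes. One level-$j$ step lasts $\Theta_j=\prod_{i\le j}10b_i$ level-$0$ steps.

**Layout.** Let $k=\lceil\log_2\ln n\rceil$, so that $d_k\le\Theta_k=n^{o(1)}$. A *cable* is the full expansion of one level-$k$ register idling for $\lceil8n/\Theta_k\rceil$ steps. Its length lies between $8n$ and $10n$. Its width is $\prod_{j\le k}b_j\le4d_k$, because $\prod_{j\ge1}(1-2^{-j})>1/4$.

Each of its $d_k$ data bits follows a path that moves by at most one row per step. These paths are the lines. By induction from level $k$, no register containing a data bit is ever a target.

Place $\lceil n/d_k\rceil$ cables side by side in each layer, with total width at most $8n$. Any horizontal and vertical lines cross, so they visit corners of a common unit square. Put the taps of the corresponding edges there. Lifting fault-free histories gives (P1).

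**Faults come in pairs.** From a level-$(j-1)$ history we define a level-$j$ history. In each group of four sweeps, read the block at the start of the first fault-free sweep. If there is none, read it between the second and third sweeps.

The *children* of a level-$j$ gate are the level-$(j-1)$ gates on its blocks between its input and output readings. Different gates have disjoint sets of children. These lie in a fixed set of at most $A_j=36b_j^2$ candidates.

*Claim: a faulty gate of level $j\ge1$ has at least two faulty children.*

Suppose it has at most one. A reading of the second kind has two faulty sweeps on each side. So all readings of this gate are of the first kind, and its input and output blocks are valid.

Probes do not affect members through fault-free gates. A faulty child touches at most one member of each block. In a non-target block, all other members keep their values. Validity at both ends forces the touched member to keep its value too, and it is then constant throughout.

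A target block therefore receives correct summands. All but at most one of its members come out right, and validity fixes the last. For $\mathsf{Test}$, all untouched members are zero throughout, so validity makes both readings zero. In every case the gate is not faulty. This proves the claim.

**Proof of (P2).** *Mark* all level-$k$ gates. There are at most $8n^2$ of them in each layer. In addition, for each tap at time $s$ and each $1\le j\le k$, mark the level-$(j-1)$ gates that carry its bit and whose step number $r$ satisfies

$$
|r\Theta_{j-1}-s|\le3\Theta_j.
$$

There are at most $60b_j+1\le A_j$ of these.

By induction on $j$, the $r$-th level-$j$ reading of a data bit is its physical value at a time in $[r\Theta_j,(r+1)\Theta_j)$. The sets of reading times are nested. Each gate carrying the bit spans the interval between two consecutive readings at its level.

Suppose the bit differs at two taps, at times $s<s'$. The maximal gate intervals inside $[s,s']$ tile it, so the bit changes across one of them. That gate is marked. Indeed, suppose its level is $j-1<k$. By maximality, either it lies in a level-$j$ interval containing $s$ or $s'$, which is shorter than $2\Theta_j$, or it lies together with $s$ or $s'$ within $\Theta_j$ of an end of the cable.

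A gate across which a data bit changes is faulty, since the bit is never in a target. The bit also changes across one of its children, and so on down to level $0$.

Form the forest consisting of all faulty marked gates and, recursively, all their faulty children. Its roots are marked, and each node above level $0$ has at least two children. Every line with disagreeing taps changes across a leaf, and a leaf carries at most two lines. Thus $Y\le2\Delta\cdot\#\text{leaves}$.

By (14), any $p$ given level-$0$ gates are all faulty with probability at most $(2\lambda)^p$. Put $z=2\lambda e^{4J_1\Delta}$. Then

$$
\mathbb E_{\pi_0}e^{2J_1Y}\le\sum_{\text{possible forests}}z^{\#\text{leaves}}\le\prod_{\text{marked gates}}(1+g_{\text{level}}),
$$

where $g_j$ bounds the sum over trees with a given level-$j$ root:

$$
g_0=z,\qquad g_j=(1+g_{j-1})^{A_j}-1-A_jg_{j-1}.
$$

We have $g_j\le(A_jg_{j-1})^2$ whenever $A_jg_{j-1}\le1$. The product $C_0=\prod_{i\ge1}A_i^{2^{1-i}}$ is finite. Choose $J_0$ so that $C_0z\le e^{-2}$. Induction gives

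$$
A_jg_{j-1}\le\Big(z\prod_{i\le j}A_i^{2^{1-i}}\Big)^{2^{j-1}}\le e^{-2^j},\qquad g_k\le n^{-2}.
$$

The logarithm of the product over marked gates is therefore at most $M\sum_{j\ge1}e^{-2^j}+16$, which is at most $M$ for large $n$. This proves (P2).

### B.5 Storage time

In either construction, take the least even $n$ with $M\ge4\ln t$. The module has side at most $C\ln t$. For $t\le e^{cL}$, the patch holds at least $cN/\ln^2t$ disjoint modules. Unused slots carry no interaction.

Choose $a\in\mathcal A$ uniformly and independently for each module. Start from $\pi$ conditioned on the chosen wells. The message has entropy at least $cNn/\ln^2t$. Here $n\ge c\ln t$ in B.4, and $n\ge c\ln t/\ln\ln t$ in B.3. These give the two orders in Theorem 2.

Suppress all moves that leave a well. By detailed balance, the initial law is stationary for this modified chain. The two chains agree until the first attempted exit. A move changes at most $2\Delta$ taps, so for large $M$ an exit can start only from a rim.

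Under exchange kinetics, the rates are bounded and the modules evolve independently. By Lemma 5, a given module exits before time $t$ with probability at most $Ct(\ln t)^2e^{-M}$, which tends to zero. Fano's inequality for each module gives the stated bounds.

For general moves with rates at most $\kappa$, the probability that any module exits before time $t$ is at most $C\kappa tN^2e^{-M}$. When $t\ge N$, this is at most $C\kappa/t$. Fano's inequality for the whole message completes the proof. ∎

## Appendix C. A note for biological readers

The results concern a membrane patch whose molecules come and go, interact only with their neighbours, and consume no fuel. Such a patch can hold a pattern long after its molecules have been replaced. It must, however, devote more area to each stored bit as the required lifetime grows.

The familiar solution assigns one bistable cluster to each bit. This wastes area, because every bit needs its own barrier against thermal noise. When elongated receptor and scaffold domains cross and bind at selected places, many bits share one barrier. Mutual attraction is enough for this.

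What attraction cannot do is keep the connecting domains both thin and reliable. For that, some molecules must oppose the binding of others. These statements describe what is physically possible in large assemblies. They do not assert that synapses use these designs.
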